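# Complete Templates for LTL Verification of One-Variable Polynomial Programs with Integer Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Template-based methods verify LTL properties of polynomial programs by searching for a polynomial witness, and learn nothing when the search fails. We give a family of witnesses for which the search is a decision procedure. Our main result is that LTL model checking is decidable for non-deterministic programs with one real variable, provided that the assignments are polynomials with integer coefficients and that the guards, precondition and atomic propositions compare the variable with integers. Degrees are arbitrary and runs may be unbounded. The problem becomes undecidable once the assignment $x:=x/2$ is allowed.

We then consider loops that iterate a single polynomial of degree at least two, with real algebraic coefficients, from a non-degenerate interval. For these loops, reachability is decidable. LTL is decidable when the thresholds in the formula belong to a dense set of *tame* numbers. For arbitrary thresholds, we decide every instance whose answer is insensitive to small errors in observing the variable. The dynamics is exact throughout.

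## 1 Introduction

**Witnesses and Templates.** Chatterjee, Goharshady, Goharshady, Karrabi and Žikelić [4] introduced Büchi ranking functions as witnesses for LTL properties of programs. They also gave a template-based algorithm that searches for polynomial witnesses in polynomial programs over the reals. Their witnesses are complete, but the templates are not. A failed search may mean that the degree was too small, or that no polynomial witness exists.

**The Completeness Gap.** The gap already appears with one variable. Under the precondition $0<x<1$, the loop `while x<1 do x:=2x` terminates after about $\log_2(1/x)$ iterations. A ranking function must bound this number, and no polynomial does. We ask whether there is a natural class of non-linear, non-deterministic programs on which a single computable template settles every LTL property. Piecewise affine maps in two variables are already undecidable [13], so one variable is the place to look. It is also the setting of the running example of [4], which repeatedly chooses between $x:=x^2+1$ and $x:=x^2-1$.

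**Our Contributions.** All results concern programs with one real variable.

- We introduce *segment witnesses*. They are sound and complete for *anchored* programs, in which a discrete set of numbers contains the thresholds of the guards and is preserved by the updates (Theorem 1). When this set is finite, all witnesses fit one template, whose solvability is decidable (Theorem 2).
- We prove that LTL is decidable for all programs with updates in $\mathbb Z[x]$ and integer thresholds (Theorem 3). Allowing $x:=x/2$ destroys decidability (Proposition 1).
- We treat loops $x:=f(x)$, where $f$ has degree at least two and real algebraic coefficients, and the precondition is a non-degenerate interval (Theorem 4). We decide reachability, LTL with tame thresholds, and LTL instances that are robust to observation errors. This covers every logistic map with a non-zero algebraic parameter, chaotic or not.

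**Related Works on One-variable Programs.** The closest result is due to Finkel, Göller and Haase [8]. They proved that reachability is PSPACE-complete for one *integer* register with polynomial updates; see also [12]. Theorem 3 passes from integer to real values and from reachability to LTL. Real values bring a new difficulty, since an update can fold a unit interval and the orbits of its critical points need not be finite.

For piecewise affine maps, [10] decides reachability in the injective two-piece case. The work [14] proves undecidability for one-dimensional maps that may also take roots. Proposition 1 needs no roots.

**Related Works on LTL and Robustness.** The methods of [4,15] handle many variables but are not decision procedures. The work [19] studies complete ranking function synthesis for termination under compactness assumptions. The works [1,2,9] obtain decidability by adding noise to every step. Theorem 4 adds none, so it also proves properties that arbitrarily small noise would destroy. The computational power of interval maps is studied in [5] for Axiom A maps and in [20] for the logistic family. Model checking of symbolic dynamical systems by automata is studied in [6].

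**Origins of the Techniques.** Chains of intervals that cover one another are classical in one-dimensional dynamics [3]. Our segment graph is related to Hofbauer's Markov diagram [11], and its monotonicity resembles that of energy automata [7]. Defining fixed points within a template by first-order formulas follows Monniaux [18]. Our pumping arguments for large values build on [8].

## 2 Transition Systems, Anchors and Segments

**Transition Systems.** A *program* has finitely many locations, an initial location, a precondition $\theta\subseteq\mathbb R$, and finitely many transitions $(l,l',G,p)$. Such a transition leads from the state $(l,x)$ to $(l',p(x))$ if $x\in G$. Updates $p$ are polynomials. The precondition and the guards $G$ are finite unions of intervals, whose boundary points we call *thresholds*. All coefficients and thresholds are real algebraic numbers. Atomic propositions are locations and finite unions of intervals.

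**From LTL to Büchi Specifications.** A program violates $\varphi$ if and only if its product with a Büchi automaton for $\neg\varphi$ has an *accepting run*, that is, an infinite run from an initial state that takes accepting transitions infinitely often [4,22]. The product has the same updates. Its thresholds are those of the program and of $\varphi$. It therefore suffices to decide whether a program with designated accepting transitions has an accepting run.

**Cells and Segments.** Let $P\subseteq\mathbb R$ be closed and discrete, with convex hull $X$. Its elements are *anchors*. A *cell* is an open interval between consecutive anchors. A *piece* is a cell or a single anchor.

A *segment* is an interval $(a,y]$ or $[y,a)$, where $y$ lies in a cell and $a$ is an endpoint of that cell. We call $a$ its *anchor* and $y$ its *tip*. The closure $\overline S$ of a segment $S$ contains exactly one point of $P$.

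**Definition 1 (Anchored Program).** A program is *anchored* by $P$ if:

1. every guard is a union of pieces;
2. every transition $(l,l',G,p)$ satisfies $p(G)\subseteq X$ and $p(P\cap\overline G)\subseteq P$;
3. $\theta\subseteq X$, and every point of $\theta\setminus P$ lies in a segment contained in $\theta$.

**Example.** A program with updates in $\mathbb Z[x]$ and integer thresholds is anchored by $\mathbb Z$. Its pieces need not form an exact abstraction. For instance, $6x(1-x)^2$ maps the cell $(0,1)$ onto $(0,8/9]$. This image is not a union of pieces, but it is a segment.

## 3 Sound and Complete Segment Witnesses

We follow segments instead of points, in two ways. Along *inner* edges, every point of the current segment is reachable. Along *outer* edges, every point of the current segment can continue.

**Definition 2 (Segment Graph).** The graph has *point vertices* $(l,a)$ for $a\in P$, and *inner* and *outer vertices* $(l,S)^{\rm in}$ and $(l,S)^{\rm out}$ for segments $S$. Each transition $(l,l',G,p)$ induces:

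- a *point edge* $(l,a)\to(l',p(a))$ if $a\in G$;
- an *inner edge* $(l,S)^{\rm in}\to(l',S')^{\rm in}$ if $S\subseteq G$ and $S'\subseteq p(S)$, called *strict* if $\overline{S'}\subseteq p(S)$;
- an *exit edge* $(l,S)^{\rm in}\to(l',a)$ if $S\subseteq G$ and $a\in P\cap p(S)$;
- an *outer edge* $(l,S)^{\rm out}\to(l',S')^{\rm out}$ if $S\subseteq G$ and $p(S)\subseteq S'$.

There is also a *switch edge* $(l,S)^{\rm in}\to(l,S')^{\rm out}$ whenever $S'\subseteq S$. The *initial* vertices are the point and inner vertices at the initial location whose point or segment lies in $\theta$.

Let $E_1$ be the set of edges induced by accepting transitions. Let $E_2$ be the set of all edges except the non-strict inner edges. A path is *winning* if it starts at an initial vertex and uses both $E_1$ and $E_2$ infinitely often.

The set $E_2$ excludes paths that are realized only by an anchor lying outside the segments. In the doubling loop of Section 1, for example, $(0,1/2]$ covers itself forever, but none of its points stays in the loop.

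Fix the location, the cell and the anchor. An inner vertex is *better* than another if its segment is longer. An outer vertex is better if its segment is shorter. Since guards are unions of pieces, the definitions give the following property.

> **(M)** If a vertex has an edge to $w$, then every better vertex has an edge to $w$. If the first edge is in $E_i$, the second can be chosen in $E_i$.

A set of vertices is *monotone* if it is closed under passing to better vertices.

**Definition 3 (Segment Witness).** A *segment witness* is a monotone set $Z$ that contains an initial vertex and has the following property. For $i=1,2$, every vertex of $Z$ starts a finite path whose last edge belongs to $E_i$ and ends in $Z$.

**Theorem 1 (Soundness and Completeness).** *For an anchored program, the following are equivalent:*

1. *it has an accepting run;*
2. *its segment graph has a winning path;*
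3. *it has a segment witness.*

The proof is in Appendix A.

## 4 Template-based Synthesis for Finitely Many Anchors

Suppose that $P$ is a finite set of algebraic numbers. The algorithm has three steps.

1. *Fixing the template.* For each location, cell, anchor of that cell and kind of vertex, a monotone set contains exactly the segments whose tips lie on one side of a cut-off. We introduce one real unknown for the cut-off, and one bit that says whether it is included. We add one bit for each point vertex. This template describes **every** monotone set.

2. *Generating the constraint.* Let $\mathrm{pre}(Y)$ be the set of vertices with an edge into $Y$, and let $\mathrm{pre}_i(Y)$ be the set of those with an $E_i$-edge into $Y$. With $Z$ and $Y$ ranging over the template, we write
$$\exists Z\ \Big[Z\text{ contains an initial vertex}\ \wedge\bigwedge_{i=1,2}\forall Y\,\big(\mathrm{pre}_i(Z)\cup\mathrm{pre}(Y)\subseteq Y\Rightarrow Z\subseteq Y\big)\Big].\tag{1}$$

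3. *Solving the constraint.* The edge relations are first-order definable in terms of the tips. Hence (1) is a sentence of the theory of real closed fields, which is decidable [21].

**Theorem 2 (Finitely Many Anchors).** *Given a program and a finite set of algebraic numbers that anchors it, one can decide whether it has an accepting run. One can also compute its set of reachable states. At each location, this set meets each cell in at most two intervals.*

*Proof.* Fix $Z$ and $i$. The vertices that start a path ending with an $E_i$-edge into $Z$ form the least set $Y$ with $\mathrm{pre}_i(Z)\cup\mathrm{pre}(Y)\subseteq Y$. By (M), this least set is monotone. It therefore contains $Z$ if and only if every monotone solution $Y$ does. Thus (1) says that a segment witness exists, and Theorem 1 applies.

Appendix A also shows that the reachable states are exactly those lying in reachable point and inner vertices. The reachable inner vertices are closed under shortening the segment. They are therefore described by one cut-off at each end of each cell. The reachable point and inner vertices form the least set of this shape that contains the initial vertices and is closed under point, inner and exit edges. This set is first-order definable, and hence computable. ∎

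Failure of this template proves the LTL property, so one search handles both verification and refutation.

## 5 Programs with Integer Constants

**Theorem 3 (Decidability).** *LTL model checking over the reals is decidable for one-variable programs with updates in $\mathbb Z[x]$, when all thresholds of the precondition, the guards and the formula are integers.*

Here $P=\mathbb Z$ is infinite. A run can climb arbitrarily high and count back down, so large values cannot be discarded. Appendix B shows that each such excursion can be handled in one of two ways. Either it has a replacement of computably bounded height, or it can be pumped until any segment, however short, covers all the cells to which the excursion may return. Excursions of the second kind add finitely many families of edges to a finite template.

The restriction on coefficients cannot be dropped.

**Proposition 1.** *If $x:=x/2$ is allowed in addition to updates in $\mathbb Z[x]$, then location reachability is undecidable. This holds even for deterministic programs of degree two with integer thresholds and precondition $x=1$.*

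The proof is in Appendix C.

**Remark.** Non-integer thresholds lead to a different obstacle. Iterate $x^2-2$ from $x=1/2$. For $n\ge1$, the $n$-th value is positive exactly when the $n$-th and $(n+1)$-st binary digits of $\arccos(1/4)/\pi$ agree. Deciding LTL for this program would decide which patterns of agreement occur infinitely often in that expansion. We know of no method for doing so.

## 6 Polynomial Loops with Arbitrary Coefficients

Consider the loop `while true do x := f(x)`, where $f$ has degree at least two and real algebraic coefficients. Its precondition $\theta$ is an interval with non-empty interior.

**Tame Numbers.** A number is *tame* if its orbit converges to a periodic orbit, possibly by landing on it, or tends to infinity in absolute value. Tame algebraic numbers are dense in $\mathbb R$ (Lemma 4).

**Observation Errors.** A *$\delta$-observation* of an orbit $(x_n)$ is a sequence $(y_n)$ with $|y_n-x_n|\le\delta$ for all $n$. The errors do not feed back into the orbit. An instance is

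- *robustly true* if, for some $\delta>0$, all $\delta$-observations of all orbits from $\theta$ satisfy $\varphi$;
- *robustly false* if, for some $\delta>0$ and some orbit from $\theta$, all $\delta$-observations of that orbit violate $\varphi$.

**Theorem 4 (Polynomial Loops).** *For loops as above:*

1. *It is decidable whether some orbit from $\theta$ meets a given finite union of intervals, possibly degenerate, with algebraic endpoints.*
2. *There is an algorithm that decides LTL whenever the thresholds of the formula are tame.*
3. *For arbitrary algebraic thresholds and rational $\delta>0$, there is an algorithm that correctly returns one of two answers: "$\varphi$ holds", or "some orbit from $\theta$ has a $\delta$-observation violating $\varphi$". There is also a sound procedure that decides every robustly true or robustly false instance.*

The proof is in Appendix D. It makes no assumption on the critical orbits of $f$, and it does not need to determine whether $f$ is chaotic.

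**Example.** Let $f(x)=x^2-2$, $\theta=[-1,1]$ and $\varphi=\mathtt G\,(|x|<3)$. The instance is robustly true, since $[-2,2]$ is invariant. However, arbitrarily small noise in the dynamics sends the orbit $0,-2,2,\dots$ to infinity. Methods that are complete only for noise-tolerant properties give no guarantee here.

## 7 Conclusion

We showed that one computable template decides every LTL property with integer thresholds of a one-variable polynomial program with integer constants. The same witnesses give exact and approximate decision procedures for polynomial loops with algebraic coefficients and interval preconditions. We have not implemented the algorithms or determined their complexity. Exact LTL model checking for loops with non-tame thresholds is left open.

## References

1. E. Asarin, A. Bouajjani. Perturbed Turing machines and hybrid systems. LICS 2001.
2. M. Blanc, O. Bournez. Measuring robustness of dynamical systems. Relating time and space to length and precision. arXiv:2301.12723.
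3. L. Block, J. Guckenheimer, M. Misiurewicz, L.-S. Young. Periodic points and topological entropy of one-dimensional maps. Lecture Notes in Mathematics 819, 1980.
4. K. Chatterjee, A. K. Goharshady, E. K. Goharshady, M. Karrabi, Đ. Žikelić. Sound and complete witnesses for template-based verification of LTL properties on polynomial programs. arXiv:2403.05386.
5. J. Cotler, S. Rezchikov. Computational dynamical systems. arXiv:2409.12179.
6. J.-C. Delvenne, P. Kůrka, V. Blondel. Decidability and universality in symbolic dynamical systems. arXiv:cs/0404021.
7. Z. Ésik, U. Fahrenberg, A. Legay, K. Quaas. Kleene algebras and semimodules for energy problems. ATVA 2013.
8. A. Finkel, S. Göller, C. Haase. Reachability in register machines with polynomial updates. MFCS 2013.
9. M. Fränzle. Analysis of hybrid systems: an ounce of realism can save an infinity of states. CSL 1999.
10. F. Ghahremani, E. Kelmendi, J. Ouaknine. Reachability in injective piecewise affine maps. arXiv:2301.09752.
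11. F. Hofbauer. On intrinsic ergodicity of piecewise monotonic transformations with positive entropy. Israel J. Math. 34, 1979.
12. S. Jaax, S. Kiefer. On affine reachability problems. arXiv:1905.05114.
13. P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. Theoret. Comput. Sci. 132, 1994.
14. O. Kurganskyy, I. Potapov, F. Sancho-Caparrini. Reachability problems in low-dimensional iterative maps. Int. J. Found. Comput. Sci. 19, 2008.
15. N. Lommen, M. L. Rosarius, J. Giesl. Verifying LTL for infinite state systems via termination analysis. arXiv:2606.17693.
16. W. de Melo, S. van Strien. *One-Dimensional Dynamics*. Springer, 1993.
17. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
18. D. Monniaux. Automatic modular abstractions for template numerical constraints. Log. Methods Comput. Sci. 6, 2010.
19. E. Neumann, J. Ouaknine, J. Worrell. On ranking function synthesis and termination for polynomial programs. CONCUR 2020.
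20. C. Rojas, M. Yampolsky. The computational capacity of the Logistic family. arXiv:2611.03028.
21. A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
22. M. Y. Vardi, P. Wolper. An automata-theoretic approach to automatic program verification. LICS 1986.

## A Proof of Theorem 1

*Completeness, (1)⇒(2).* Let $(l_n,x_n)$ be an accepting run, with updates $p_n$. Once the run takes a value in $P$, it stays in $P$ and follows point edges. So assume $x_0\notin P$, and choose a segment $S_0\subseteq\theta$ containing $x_0$.

Suppose that $x_n$ lies in a segment $S_n$ with anchor $a_n$. The guard of the next transition contains $x_n$, so it contains $S_n$. Put $I=p_n(S_n)$, an interval containing $x_{n+1}$. There are three cases.

- **(a)** $x_{n+1}\in P$. We take an exit edge and continue with point edges.
- **(b)** $x_{n+1}$ lies in a cell $C$ and $I\not\subseteq C$. Then $I$ contains an endpoint of $C$. Let $S_{n+1}$ be the segment with this anchor and tip $x_{n+1}$. The inner edge to $S_{n+1}$ is strict.
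- **(c)** $I$ is contained in a cell $C$. Then $p_n(a_n)\in P\cap\overline C$ is an endpoint of $C$. The set $I\cup\{p_n(a_n)\}=p_n(\overline{S_n})$ is a compact interval, so $I$ is a segment. Put $S_{n+1}=I$. This step is both an inner and an outer edge.

If (a) occurs, or (b) occurs infinitely often, then using inner edges in case (c) gives a winning path. Otherwise only (c) occurs from some time on. At that time we take a switch edge and continue with outer edges. This path is also winning.

*Soundness, (2)⇒(1).* Along a finite path of inner edges from an initial vertex, every point of the current segment is reachable by the same transitions. This follows by induction from $S'\subseteq p(S)$. Together with the construction above, it proves the description of reachable states used in Theorem 2.

If a winning path takes an exit edge, then the anchor it enters is reachable, and the point edges complete an accepting run. The same holds if the path starts at a point vertex. If the path takes a switch edge, then any point of the new segment is reachable and follows the outer edges forever.

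It remains to consider a path of inner edges through segments $S_n$ with anchors $a_n$, infinitely many of which are strict. If the $n$-th edge is strict, choose a compact interval $K_n\subseteq S_n$ with $p_n(K_n)\supseteq\overline{S_{n+1}}$. Otherwise put $K_n=\overline{S_n}$. In both cases $p_n(K_n)\supseteq K_{n+1}$. By compactness, there are points $x_n\in K_n$ with $x_{n+1}=p_n(x_n)$ for all $n$.

Suppose that $x_n=a_n$ for some $n$. Then the $n$-th edge is not strict, and
$$x_{n+1}=p_n(a_n)\in P\cap\overline{S_{n+1}}=\{a_{n+1}\}.$$
By induction no later edge is strict, a contradiction. Hence $x_n\in S_n$ for all $n$. All guards hold, and the run is accepting.

*Witnesses, (2)⇔(3).* Consider the vertices that start a path using $E_1$ and $E_2$ infinitely often. By (M) they form a monotone set, which is a witness if it contains an initial vertex. Conversely, given a witness, we obtain a winning path by concatenating its paths for $i=1$ and $i=2$ alternately. ∎

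**Remark A.** The soundness proof allows further strict inner edges and exit edges out of $(l,S)^{\rm in}$. It suffices that some finite sequence of transitions is executable from all points of a compact interval $K\subseteq S$, and maps $K$ onto a set containing $\overline{S'}$, or the target anchor, respectively.

## B Proof of Theorem 3

**Heights.** The *height* of $x$ is $|x|$. An update is a *shift* if it has the form $\pm x+c$. It is an *expansion* if it is neither a shift nor constant. Let the integer $b\ge1$ bound $|c|$ over all shifts. Compute an integer $B>b$, larger than the heights of all thresholds and constant updates, such that every expansion satisfies
$$|p'(x)|\ge2\quad\text{and}\quad|p(x)|\ge\tfrac32|x|\qquad\text{for }|x|\ge B.$$

Above height $B$, the sign of $x$ determines which transitions are enabled and the sign of their results. Let $H$ be the graph whose vertices are pairs (location, sign), and whose edges are the non-constant transitions enabled above $B$. Each edge acts on heights by an increasing polynomial in $\mathbb Z[h]$. A shift adds an integer, its *weight*. A walk in $H$, applied to a starting height, is an execution of the program as long as all heights exceed $B$.

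We repeatedly use one elementary fact. In a graph with $k$ vertices, a walk of shifts decomposes into simple cycles and a path of fewer than $k$ edges. So if its weight exceeds $kb$, it visits a positive simple cycle of shifts. If its weight is below $-kb$, it visits a negative one.

The next lemma is an instance of the integer reachability problem studied in [8]. We include a proof.

**Lemma 1.** *Consider a finite graph whose edges act on the integers above a bound $D>0$. Each edge either adds a constant, or applies a polynomial $q\in\mathbb Z[h]$ that is increasing and satisfies $q(h)\ge3h/2$ above $D$. It is decidable whether one configuration reaches another through heights above $D$.*

*Proof.* Let $M\ge1$ be a common multiple of the weights of all negative simple cycles of additive edges. Suppose that $(u,h)$ reaches the target, where $h$ is sufficiently large. After its last visit to a height of at least $h$, the path descends below $2h/3$ using only additive edges. During this descent it visits a negative simple cycle.

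Start the same path from $(u,h+M)$. Every height increases by a non-negative multiple of $M$. Extra rounds of the negative cycle remove this excess, and stay above $D$ because $h$ is large. So $(u,h+M)$ also reaches the target. The set of configurations that reach the target is therefore eventually periodic at each vertex.

Now run two searches in parallel. One looks for a path. The other looks for an eventually periodic set that contains the target, excludes the source, and is closed under predecessors. Closure is decidable, because preimages of eventually periodic sets under the edge maps are effectively eventually periodic. One of the searches succeeds. ∎

**Step 1: Normalization.** Call a vertex of $H$ *good* if it lies on a closed walk that contains an accepting edge, and that either contains an expansion or has non-negative weight. This is decidable by graph search and the Bellman–Ford algorithm. Fix such a walk for each good vertex. Choose an integer $L_0\ge B$ such that, from any height above $L_0$, these walks stay above $B$ and end no lower than they start. Every state at a good vertex with height above $L_0$ then starts an accepting continuation.

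Conversely, an accepting run that eventually stays above $L_0$ passes through such a state. Otherwise the height would drop by at least one between consecutive uses of a recurring accepting edge.

From these states, add a transition that sets $x:=0$ and enters an accepting sink. This preserves the answer. Moreover, if there is an accepting run, there is now one that returns to height at most $L_0$ infinitely often.

We make two more changes, using non-accepting loops $x:=x\pm1$.

- Start from $[0,1)$, shift freely, and then test the original precondition. Thus we may assume $\theta=[0,1)$.
- After testing the guard of a constant update, shift freely until $|x|\le1$, and only then perform the update. Thus constant updates occur only at height at most $1$.

Recompute $b$, $B$ and $H$. Add to each vertex of $H$ a bit that records whether an accepting edge has been taken. Let $k$ be the resulting number of vertices, and put $L=\max(L_0,B+8kb)$.

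**Step 2: Excursions.** An *excursion* is a maximal sequence of consecutive steps taken from heights above $L$. It starts at height at most $L_1$, a computable integer that exceeds $L$ and bounds all updates on $[-L,L]$. A finite excursion ends at a height in $(L-b,L]$. It defines a walk in $H$ from a vertex $u$ with bit $0$ to a vertex $v$.

Write $u\leadsto v$ if $H$ has a walk from $u$ that

1. visits a simple cycle $\gamma$,
2. later visits a vertex $w$ on a negative simple cycle of shifts, and
3. continues from $w$ to $v$ using only shifts,

and one of the following holds:

- $\gamma$ contains an expansion; or
- $\gamma$ is a positive cycle of shifts, and the walk takes a non-linear edge between $\gamma$ and $w$.

This relation is decidable by graph search.

**Lemma 2.** *Let $u\leadsto v$, and let $S$ be a segment at $u$ with heights above $L$. Then some walk from $u$ to $v$ maps a compact subinterval of $S$ onto the heights $[L-b,L]$, while keeping all heights above $B$.*

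*Proof.* Go from $u$ to $\gamma$ by a shortest path, losing less than $kb$ in height. Each round of $\gamma$ then stays above $B$ and gains at least one. Indeed, its shifts lose at most $kb$ in total, while an expansion at these heights gains at least $3kb$. If $\gamma$ has no expansion, its weight is a positive integer.

Take $m$ rounds, and then a fixed walk to $w$, which includes a non-linear edge in the second case of the definition. As $m\to\infty$, the heights along this last walk tend to infinity. So does the derivative of the composite map on $S$. In the first case it is at least $2^m$. In the second case a non-linear edge is applied at heights tending to infinity. The image of $S$ at $w$ is therefore an arbitrarily long interval at an arbitrarily large height.

Let $-d$ be the weight of the negative cycle. Let $s$ be the weight of a shortest path of shifts from $w$ to $v$. For large $m$, the image contains $[L-b,L]-s+jd$ for some integer $j\ge0$. Now take $j$ rounds of the negative cycle, followed by that path. This maps the interval onto $[L-b,L]$, through heights at least $L-b-2kb>B$. ∎

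**Lemma 3.** *One can compute an integer $N\ge L_1$ such that every finite excursion from $u$ to $v$ has one of these properties:*

- *it starts at a non-integer and $u\leadsto v$;*
- *it can be replaced by an execution of height at most $N$ with the same first and last states, which takes an accepting transition if the excursion does.*

*Proof.* Excursions that start at integers have finitely many possible pairs of endpoints. For each pair, use Lemma 1 to decide whether some walk joins them through heights above $L-b$. If so, find one.

Now consider an excursion for which $u\leadsto v$ fails. If it contains an expansion, then after the last one it descends by shifts from above $3L/2$ to at most $L$. Since $L/2>kb$, it visits a negative simple cycle of shifts during this descent. The failure of $u\leadsto v$ then has two consequences.

- No expansion that it uses lies on a cycle of $H$. Hence it uses at most $k$ expansions.
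- No stretch of shifts before a non-linear edge visits a positive simple cycle of shifts. Hence each such stretch gains at most $kb$ at any moment.

So up to and including the last non-linear edge, all heights are at most a computable $L_2\ge L_1$. The remainder of the excursion, or all of it if there is no non-linear edge, starts at some vertex $u'$. It acts on heights as $h\mapsto\lambda h+c$, where $\lambda\ge1$ and $c$ are integers. The slope $\lambda$ is bounded by a computable $\Lambda$, and $|c|\le\Lambda L_2+L$. The final height lies in a piece $C\subseteq(L-b,L]$. There are finitely many possibilities for $(u',v,\lambda,c,C)$.

For each possibility, let $h'$ be the midpoint of $C$ and put $h^*=(h'-c)/\lambda$. Ask whether some walk of affine edges from $u'$ to $v$, with total slope $\lambda$, takes $h^*$ to $h'$ through heights above $L-b-1$. Lemma 1 decides this, after multiplying heights by $2\lambda$ and storing the slope accumulated so far in the vertex. If the answer is yes, find such a walk.

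No edge contracts distances. So two executions of the same walk whose final heights differ by at most $1/2$ differ by at most $1/2$ throughout. It follows that the answer is yes whenever the tuple comes from an excursion. The walk we found has slope $\lambda$ and takes $h^*$ to $h'$, so it also computes $\lambda h+c$. From any $h$ with $\lambda h+c\in C$, it stays above $L-b-2\ge B$. It is therefore a valid replacement, and the bit in $v$ preserves acceptance.

Let $N$ exceed, by at least one, both $L_2$ and all heights on the finitely many walks we found. ∎

**Step 3: A Finite Template.** Add the guard $|x|\le N$ to every transition. The resulting program is anchored by $\mathbb Z\cap[-N',N']$, for any integer $N'\ge N$ that bounds all updates on $[-N,N]$.

Extend its segment graph by *jumps*. Whenever $u\leadsto v$ and $u$ has bit $0$, give every inner vertex at $u$ with heights in $(L,L_1]$:

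- a strict inner edge to every segment at $v$ with heights in $(L-b,L]$;
- an exit edge to every integer at $v$ with height in $(L-b,L]$.

These edges belong to $E_1$ if the bit of $v$ is set.

By Lemma 2 and Remark A, a winning path in the extended graph yields an accepting run of the program.

Conversely, take an accepting run whose excursions are all finite, which exists by Step 1 whenever any accepting run does. Replace excursions as in Lemma 3. Then apply the completeness construction of Appendix A. At each remaining excursion, take a jump to its endpoint if that is an integer, and otherwise to a segment containing the endpoint. Jumps play the role of cases (a) and (b), so the result is a winning path.

The extended graph has finitely many anchors, has first-order definable edges, and satisfies (M). Sentence (1) therefore decides whether it has a winning path. ∎

## C Proof of Proposition 1

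For integers $c,h\ge1$, put
$$Y(h)=1+2^{-h},\qquad X(c,h)=1+2^{-c}+2^{-c-h}.$$
Let *pop* be the code `x:=x-1; while x<1 do x:=2x`. It removes the leading binary digit $1$ and renormalizes. The following operations are available.

- Squaring takes $Y(n+2)$ to $X(n+1,n+3)$.
- The update $2x-1$ decreases $c$ in $X(c,h)$, and decreases $h$ in $Y(h)$.
- For $X(c,h)$, the condition $c\ge2$ is equivalent to $2x<3$. We test it by doubling, comparing with $3$, and halving.
- Pop takes $X(1,h)$ to $Y(h)$.
- If $2\le c\le h-2$, we can increase $h$. The binary digits $1$ of $X(c,h)^2$ are at the strictly increasing positions
$$0,\quad c-1,\quad 2c,\quad c+h-1,\quad 2c+h-1,\quad 2c+2h.$$
So squaring and popping three times gives $X(c,h+1)$.

Represent an integer $n\ge1$ by $Y(n+2)$. To multiply it by $r=1+s/t$, where $t$ divides $n$, first square. Then, while $c\ge2$, increase $h$ a total of $s$ times and decrease $c$ a total of $t$ times. This ends at $X(1,rn+3)$. A pop followed by $x:=2x-1$ gives $Y(rn+2)$. The locations can track $n\bmod6$, because $rn-n$ is the number of increases.

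Following [17], encode two counters as $n=2^{c_1}3^{c_2}5^j$, with $j$ arbitrary. Multiplication by $2$, $3$, $5/2$ or $5/3$ increments or decrements a counter. The residue modulo $6$ gives the zero tests. The initial value $Y(3)=9/8$ is obtained from $1$ by three halvings and an increment. The program thus simulates any two-counter machine, and halting for these machines is undecidable [17]. ∎

## D Proof of Theorem 4

We use the theorem on wandering intervals [16, Chapter IV, Theorem A]. It states the following for a $C^2$ map of a compact interval whose critical points are non-flat. If the iterates of an interval are pairwise disjoint, then its points converge to a periodic orbit.

**Lemma 4.** *Every non-empty open interval $J$ contains a tame algebraic number.*

*Proof.* Choose $R$ such that $|f(x)|\ge2|x|$ for $|x|\ge R$. If some point of $J$ leaves $[-R,R]$, then so do nearby rational points, and these are tame. So assume that all iterates of $J$ lie in $[-R,R]$.

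Suppose first that the iterates are pairwise disjoint. Let $\psi:\mathbb R\to(-2R,2R)$ be a smooth diffeomorphism that is the identity on $[-R,R]$. The map $\psi\circ f$ on $[-2R,2R]$ has non-flat critical points and agrees with $f$ on the iterates of $J$. By the cited theorem, all points of $J$ are tame.

Otherwise $f^n(J)$ meets $f^{n+k}(J)$ for some $n\ge0$ and $k\ge1$. Then $I=\bigcup_{j\ge0}f^{n+jk}(J)$ is a bounded interval with $f^k(I)\subseteq I$. If $f^k$ has a fixed point in $I$, then $J$ contains a point with a finite orbit, and such a point is algebraic. If not, $f^k(x)-x$ has constant sign on $I$. All $f^k$-orbits in $I$ are then monotone and converge to fixed points, so all points of $J$ are tame. ∎

For a finite set $E$, an *$E$-piece* is a point of $E$ or a component of $\mathbb R\setminus E$. A *trap for $E$* is a finite family of intervals with algebraic endpoints, possibly degenerate or overlapping, such that:

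- it includes $(-\infty,-R)$ and $(R,\infty)$ for some $R>0$;
- each member lies in one $E$-piece;
- $f$ maps each member into a member.

All points of a member visit the same ultimately periodic sequence of $E$-pieces, and this sequence is computable.

**Lemma 5.** *Let $E_0\subseteq E$ be finite sets of algebraic numbers, with all points of $E_0$ tame. One can find a trap for $E$ that every orbit from $E_0$ enters.*

*Proof.* The trap conditions and entry within a given number of steps are decidable, so it suffices to prove existence. For large $R$, the two unbounded intervals capture all unbounded orbits. For a finite orbit, add the points of its cycle as singletons.

Otherwise the orbit converges to a periodic orbit without landing on it. Let $z$ be a point of that periodic orbit, let $k$ be its period, and put $g=f^{2k}$. Near $z$, the non-constant polynomial $f^k$ maps each side of $z$ into one side. Hence a tail of the $g$-orbit that converges to $z$ stays on one side, say the right.

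For small rational $\eta>0$, the map $g$ is increasing on $J=(z,z+\eta)$, and $g(x)-x$ has constant sign there. This sign is negative, because the orbit converges. Thus $g(J)\subseteq J$. For small $\eta$, the intervals $f^i(J)$ with $0\le i<2k$ contain no point of $E$. Add them to the family. ∎

**Constructing the Anchors.** Let $E_0$ be a finite set of tame algebraic numbers that contains a point $e\in\theta$. Let $E\supseteq E_0$ contain the finite endpoints of $\theta$. Take a trap from Lemma 5, and let $U$ be its union. Let $P$ consist of:

- the orbits of the points of $E_0$, up to and including their first entry into $U$;
- the finite endpoints of the members of the trap, and their images under $f$;
- two points $\pm R'$, where the integer $R'$ exceeds the heights of all the preceding points and bounds $|f|$ on $[-R,R]$.

The image of an endpoint of a member lies in $U$ or is itself an endpoint of a member. It follows that $f$ maps $P\cap\overline{\mathbb R\setminus U}$ into $P$.

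Consider the program that starts in $\theta\cap[-R',R']$ and applies $f$ while $x\notin U$. It is anchored by $P$. Condition 3 of Definition 1 holds because its precondition is an interval containing the anchor $e$. Clipping the precondition loses nothing, since any removed point lies in the same unbounded member as a point $\pm R'$ of $\theta$.

**Proof of Part 1.** Take $E_0=\{e\}$, and include the thresholds of the target set in $E$. Theorem 2 computes the reachable set of the program above. The target is reachable if and only if this set meets the target, or meets a member of the trap whose sequence of $E$-pieces enters the target. Both conditions are decidable.

**Proof of Part 2.** Let $E_0$ consist of $e$ and the thresholds of $\varphi$. Take the product of the program with a Büchi automaton for $\neg\varphi$ that reads $E_0$-pieces. Suppose that $x$ lies in a member of the trap whose sequence of pieces is accepted from the current automaton state. Then allow a transition that sets $x:=R'$ and enters an accepting sink.

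The product is anchored by $P$. It has an accepting run exactly when some orbit from $\theta$ violates $\varphi$, so Theorem 2 applies. The same argument works for any $\omega$-regular set of sequences of $E_0$-pieces.

In both parts, $e$ and the trap are found by a joint search, which terminates by Lemmas 4 and 5.

**Proof of Part 3.** Enclose the thresholds of $\varphi$ in disjoint open intervals of length at most $\delta$ with tame algebraic endpoints. These exist by Lemma 4, and are found by the same joint search. Let $E_0$ consist of their endpoints and $e$. On an $E_0$-piece outside these intervals, all atomic propositions are constant.

Call a sequence of truth assignments *compatible* with a sequence of $E_0$-pieces if each assignment holds at some point of the corresponding piece. The true trace of an orbit is compatible with its sequence of pieces. Every compatible trace is the trace of a $\delta$-observation of that orbit.

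Consider two sets of sequences of pieces:

- $\mathit{May}$, those with some compatible trace that violates $\varphi$;
- $\mathit{Must}$, those whose compatible traces all violate $\varphi$.

Both are effectively $\omega$-regular, by closure under projection and complement. By Part 2, we can decide whether each contains the sequence of an orbit from $\theta$.

If $\mathit{May}$ contains none, then $\varphi$ holds. Otherwise some orbit has a $\delta$-observation violating $\varphi$. This proves the first claim.

If $\mathit{Must}$ contains one, then $\varphi$ fails. Run both tests for $\delta=1,\frac12,\frac14,\dots$. On a robustly true instance, $\mathit{May}$ eventually contains no such sequence. On a robustly false instance, $\mathit{Must}$ eventually contains one. ∎
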